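# Short proofs of the dimension and facet results for the Delivery Man Problem with open time windows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heilporn, Cordeau and Laporte studied the polyhedron of the sequential assignment model for the Delivery Man Problem when the depot has a time window of positive length and the $n\ge2$ customers have only (tightened) earliest times. This paper gives short, self-contained proofs of their results. The dimension follows from one identity among four Hamiltonian paths, with a direct count for $n\le4$. All the facet results follow from one criterion. The facet statements hold as published, but the dimension needs a correction: for $n\ge5$ it is $n^3-3n^2+3n+1$, one more than the published value.

*Keywords:* Delivery Man Problem; Time-Dependent Traveling Salesman Problem; Time windows; Polyhedral analysis

## 1. Introduction

In the *Delivery Man Problem with Time Windows* (DMPTW), a vehicle leaves a depot $0$ and visits each node of $N=\{1,\dots,n\}$ once. Traveling from $i$ to $j$ takes time $c_{ij}$, service at $i$ must start in a window $[e_i,l_i]$, and waiting is allowed. The objective is the sum, over all customers, of the time elapsed between departure and service. The main theoretical result of Heilporn et al. [1] concerns the case where $e_0<l_0<\infty$, and where $l_j=\infty$ and $e_j\ge e_0+c_{0j}$ for all $j\in N$. For this case they give the dimension of the convex hull of feasible solutions and decide when five classes of inequalities define facets.

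Their model builds on the position variables of Picard and Queyranne [2] for the *Time-Dependent Traveling Salesman Problem* (TDTSP). The difficult step is a rank formula for the incidence matrix of the Hamiltonian paths. Heilporn et al. attribute it to Abeledo et al. [3] and derive it from thirteen families of row differences. They then construct a separate list of affinely independent schedules for each of six propositions.

The closest other work is that of Abeledo et al. [4], who showed that the TDTSP polytope has dimension $n(n-1)(n-2)$ for $n\ge5$. Their proof is an induction on $n$ from a computed base case. Further facets were found by Miranda-Bront et al. [5]. The TDTSP polytope is also a projection of the quadratic assignment polytope, whose affine hull was studied by Padberg and Rijal [6] and by Jünger and Kaibel [7].

Two of our ingredients are borrowed. Alternating sums of four vertices are a tool of the quadratic assignment literature, in particular of [7]. Arrays with off-diagonal entries $\alpha_i+\beta_j$, called weak sum matrices, are familiar from the traveling salesman instances in which all tours have equal length (see Berenguer [8] and Çela et al. [9]). The accounts given here of the proofs in [4] and [7] are from memory, and no result of these papers is used below.

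Our purpose is to prove the whole polyhedral result of [1] with less work. Two disjoint exchanges of neighboring nodes interact on only one arc of a path, so the rank computation splits into identical problems, one per position. This removes the induction, the computed base case and the families of row differences. The lists of schedules are replaced by partial schedules that are checked by inspection.

One statement of [1] is false as printed. For $n\ge5$, the value $n^3-3n^2+2n$ given there as the rank is the affine dimension of the rows. The rank is one larger, in agreement with [4], and so is the dimension of the polyhedron. We prove the corrected values for every $n\ge2$, and the facet statements without change.

Section 2 recalls the model. Section 3 contains the polyhedral results, where Lemma 1, Propositions 1–6 and Corollary 1 are numbered as in [1]. Conclusions follow in Section 4, and Lemma 1 is proved in the Appendix.

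## 2. The sequential assignment formulation

We assume throughout, as in [1], that
$$e_0<l_0\qquad\text{and}\qquad e_j\ge e_0+c_{0j}\quad(j\in N),$$
and we take $n\ge2$. Let $\sigma_0$ be the departure time and $\sigma_t$ the service time of the $t$th customer. The variable $y_{jt}$ indicates that $j$ is in position $t$. For $i\ne j$, the variable $w^t_{ij}$ indicates that $i$ and $j$ are in positions $t-1$ and $t$. The constraints are

$$\sigma_1-\sigma_0\ge\sum_{i\in N}c_{0i}\,y_{i1}\tag{1}$$

$$\sigma_t-\sigma_{t-1}\ge\sum_{i\ne j}c_{ij}\,w^t_{ij}\qquad t=2,\dots,n\tag{2}$$

$$e_0\le\sigma_0\le l_0\tag{3}$$

$$\sigma_t\ge\sum_{j\in N}e_j\,y_{jt}\qquad t=1,\dots,n\tag{4}$$

$$\sum_{j\in N}y_{jt}=1\quad(t=1,\dots,n),\qquad\sum_{t=1}^ny_{jt}=1\quad(j\in N)\tag{5}$$

$$\sum_{i:\,i\ne j}w^t_{ij}=y_{jt},\qquad\sum_{i:\,i\ne j}w^t_{ji}=y_{j,t-1}\qquad j\in N,\ t=2,\dots,n\tag{6}$$

$$y\text{ binary},\qquad w\ge0.\tag{7}$$

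These are constraints (20)–(23), (25) and (27)–(32) of [1], with some sums of $w$ rewritten by means of (6). The second sum in (5) is printed in [1] as starting at $t=2$. This is a misprint, since it would make the model infeasible.

By (6), $y$ is a linear function of $w$, so retaining $y$ changes no dimension. The solutions $x=(y,w)$ of (5)–(7) are the incidence vectors $x^\pi$ of the paths $\pi=(\pi(1),\dots,\pi(n))$, that is, of the orderings of $N$. Put $\pi(0)=0$. For $x=x^\pi$, constraints (1)–(4) become
$$e_0\le\sigma_0\le l_0,\qquad\sigma_t\ge\sigma_{t-1}+c_{\pi(t-1)\pi(t)},\qquad\sigma_t\ge e_{\pi(t)}\qquad(t=1,\dots,n).\tag{8}$$
We call the solutions of (8) the *schedules* of $\pi$, and define
$$\mathcal Q=\operatorname{conv}\{x^\pi:\pi\text{ a path}\},\qquad\mathcal P=\operatorname{conv}\{(\sigma,x^\pi):\pi\text{ a path},\ \sigma\text{ a schedule of }\pi\}.$$
All the systems (8) have the same recession cone, so $\mathcal P$ is a polyhedron. It is the polyhedron $\mathcal P^{\mathcal E}$ of [1].

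## 3. Polyhedral study

Let $q=\dim\mathcal Q$. The *path-$w$ matrix* has one row for each path $\pi$, namely the $w$-part of $x^\pi$.

**Lemma 1.** *One has $q=n(n-1)(n-2)$ for $n\ge5$, and $q=1,5,22$ for $n=2,3,4$. The path-$w$ matrix has rank $q+1$.*

The proof is in the Appendix. Two observations allow us to pass from $\mathcal Q$ to $\mathcal P$.

First, call $(\sigma_0,\dots,\sigma_s)$ a *partial schedule* of $\pi$ if it satisfies the constraints of (8) that involve only these variables. By choosing $\sigma_{s+1},\dots,\sigma_n$ large enough, one after another, we can extend it to a schedule at which all the remaining constraints are strict. Starting from $e_0<\sigma_0<l_0$ shows that the schedules of any path form a set of dimension $n+1$.

Second, if a convex set $X\subseteq\mathcal P$ projects onto $\mathcal Q$, then for every path $\pi$
$$\dim X\ge q+\dim\{\sigma:(\sigma,x^\pi)\in X\}.\tag{9}$$
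This is the rank–nullity theorem for the map $(\sigma,x)\mapsto x$ on the space spanned by differences of points of $X$.

**Proposition 1.** *The dimension of $\mathcal P$ is $q+n+1$. It equals $n^3-3n^2+3n+1$ for $n\ge5$, and $4,9,27$ for $n=2,3,4$.*

**Proof.** The inclusion $\mathcal P\subseteq\mathbb R^{n+1}\times\mathcal Q$ gives the upper bound, and (9) with $X=\mathcal P$ gives the lower bound. The values follow from Lemma 1. □

The upper bound $n^3-3n^2+3n$ in [1] overlooks one dependency among the equations: the two groups in (5) have the same sum.

The facet results all rest on the next criterion, which does not use the value of $q$.

**Lemma 2.** *Consider a valid inequality for $\mathcal P$ in which some $\sigma_t$ has a nonzero coefficient. It defines a facet if both of the following conditions hold.*

- *(A) Every path has a partial schedule at which the inequality is tight.*
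- *(B) On some path the inequality reduces to one of the constraints (8), and this path has a partial schedule at which that constraint, and no other, is tight.*

*It does not define a facet if the following condition holds.*

- *(C) Modulo (5) and (6), it is the sum of two valid inequalities whose $\sigma$-parts are linearly independent.*

In (A) and (B), the partial schedule must include every $\sigma_t$ that occurs in the inequality.

**Proof.** Let $F$ be the face defined by the inequality. It is not all of $\mathcal P$, because the schedules of a path form a full-dimensional set. By (A), $F$ projects onto $\mathcal Q$. Extend the partial schedule in (B) so that the remaining constraints are strict. All nearby points on the hyperplane of the tight constraint are then schedules, and they form a set of dimension $n$. By (9), $\dim F\ge q+n$, so $F$ is a facet.

Under (C), both summands are tight on $F$. These two equations determine two coordinates of $\sigma$ from $x$ and the other $n-1$ coordinates. Hence $\dim F\le q+n-1$. □

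In the proofs below, $i=\pi(1)$ and $j=\pi(2)$ are the first two customers of the path considered, and $\epsilon>0$ is sufficiently small. We begin with the strengthening of (1) that is inequality (38) of [1].

**Proposition 2.** *The inequality*
$$\sigma_1-\sigma_0\ge\sum_{i\in N}\max\{c_{0i},\,e_i-l_0\}\,y_{i1}\tag{10}$$
*is valid for $\mathcal P$. It defines a facet if and only if $l_0+c_{0i}>e_i$ for some $i\in N$.*

**Proof.** Validity follows from $\sigma_1-\sigma_0\ge c_{0i}$, $\sigma_1\ge e_i$ and $\sigma_0\le l_0$. The partial schedule $(l_0,\max\{l_0+c_{0i},e_i\})$ gives (A). If $l_0+c_{0i}>e_i$, then $(l_0-\epsilon,\ l_0-\epsilon+c_{0i})$ gives (B) on a path starting with $i$. If there is no such $i$, then (10) is the sum of $-\sigma_0\ge-l_0$ and (4) for $t=1$, so (C) holds. □

**Corollary 1.** *If $l_0+c_{0i}\ge e_i$ for all $i\in N$, with strict inequality for at least one $i$, then (1) defines a facet of $\mathcal P$.*

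Indeed, (1) and (10) then coincide.

**Proposition 3.** *Each inequality (2) defines a facet of $\mathcal P$.*

**Proof.** Fix $t\ge2$ and any path, and put $c=c_{\pi(t-1)\pi(t)}$. Choose a partial schedule $(\sigma_0,\dots,\sigma_{t-1})$ with no tight constraint and with $\sigma_{t-1}$ so large that $\sigma_{t-1}+c>e_{\pi(t)}$. Appending $\sigma_t=\sigma_{t-1}+c$ gives (A) and (B). □

**Proposition 4.** *Both inequalities (3) define facets of $\mathcal P$.*

**Proof.** Since $e_0<l_0$, the one-term partial schedules $(e_0)$ and $(l_0)$ give (A) and (B) for the respective inequalities. □

**Proposition 5.** *Inequality (4) for $t=1$ defines a facet of $\mathcal P$ if and only if $e_0+c_{0i}<e_i$ for some $i\in N$.*

**Proof.** Since $e_i\ge e_0+c_{0i}$, the pair $(e_0,e_i)$ is a partial schedule, and it gives (A). If $e_0+c_{0i}<e_i$, then $(e_0+\epsilon,\ e_i)$ gives (B) on a path starting with $i$. If there is no such $i$, then $e_i=e_0+c_{0i}$ for all $i$. The inequality is then the sum of $\sigma_0\ge e_0$ and (1), so (C) holds. □

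The last inequality, numbered (58) in [1], strengthens (4) for $t=2$.

**Proposition 6.** *The inequality*
$$\sigma_2\ge\sum_{i\ne j}\max\{e_j,\,e_i+c_{ij}\}\,w^2_{ij}\tag{11}$$
*is valid for $\mathcal P$. It defines a facet if and only if $e_i+c_{ij}<e_j$ for some distinct $i,j\in N$.*

**Proof.** Validity follows from $\sigma_2\ge e_j$ and $\sigma_2\ge\sigma_1+c_{ij}\ge e_i+c_{ij}$. The partial schedule $(e_0,\ e_i,\ \max\{e_j,e_i+c_{ij}\})$ gives (A). If $e_i+c_{ij}<e_j$, then $(e_0+\epsilon,\ e_i+2\epsilon,\ e_j)$ gives (B) on a path starting with $i,j$. If there is no such pair, then (11) is the sum of (4) for $t=1$ and (2) for $t=2$, so (C) holds. □

It is remarked in [1] that the later time window inequalities do not define facets. When travel times are positive, this holds for (4) with any $t\ge2$. Let $k\in N$ maximize $e_k$. On every path starting with $k$ we have $\sigma_t>e_k\ge e_{\pi(t)}$, so $y_{k1}=0$ on the face. The face therefore projects into a proper face of $\mathcal Q$, and on it $\sigma_t$ is determined by $x$. Its dimension is at most $q+n-1$.

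## 4. Conclusions

For the DMPTW with a window of positive length at the depot and tightened earliest times at the customers, we have reproved the facet results of [1] for all $n\ge2$ and corrected the rank and dimension formulas. For $n\ge5$, the dimension has the decomposition
$$\dim\mathcal P=(n+1)+(n-1)^2+(n-1)(n^2-3n+1).$$
The three terms count the service times, the assignment of customers to positions, and the $n-1$ transitions between consecutive positions. The argument also gives a direct proof of the dimension theorem of [4].

## Appendix. Proof of Lemma 1

Every row of the path-$w$ matrix has sum $n-1\ne0$, so the affine hull of the rows misses the origin. The rank is therefore $q+1$, and it remains to find $q$. We write $E_{ij}$ for the array with entry 1 in place $(i,j)$ and zeros elsewhere.

**Rectangles.** Let $n\ge4$, and let $Z$ be the space of arrays $(z_{ij})_{i\ne j}$ whose row and column sums are all zero. We claim that $\dim Z=n^2-3n+1$ and that $Z$ is spanned by the *rectangles*
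$$E_{ij}-E_{hj}-E_{ik}+E_{hk},\qquad h,i,j,k\text{ distinct}.$$

The orthogonal complement $Z^\perp$ consists of the arrays $(\alpha_i+\beta_j)_{i\ne j}$. Such an array vanishes exactly when all the $\alpha_i$ and all the $-\beta_j$ equal one constant. Hence $\dim Z^\perp=2n-1$ and $\dim Z=n(n-1)-(2n-1)=n^2-3n+1$.

The rectangles lie in $Z$, so it suffices to show that an array $a$ orthogonal to all of them lies in $Z^\perp$. For such an array, $d_{ih}=a_{ij}-a_{hj}$ does not depend on the choice of $j\notin\{i,h\}$. Choosing $j\notin\{i,h,1\}$ gives $d_{ih}=d_{i1}-d_{h1}$. Thus, for each $j$, the number $a_{ij}-d_{i1}$ is the same for all $i\ne j$. Calling it $\beta_j$, we get $a_{ij}=d_{i1}+\beta_j$, which proves the claim.

**The case $n\ge5$.** Let $L$ be the space spanned by the differences $x^\pi-x^{\pi'}$, so that $q=\dim L$. We compute the image and the kernel of the projection $(y,w)\mapsto y$ on $L$.

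The image consists of $n\times n$ matrices with zero row and column sums. The space of all such matrices has the basis $E_{jt}-E_{jn}-E_{nt}+E_{nn}$, for $j,t<n$, and each basis element is a difference of two permutation matrices. The image therefore has dimension $(n-1)^2$.

By (6), a vector $(0,w^2,\dots,w^n)$ of the kernel has every block $w^t$ in $Z$. For the converse, fix $t\in\{2,\dots,n\}$ and distinct nodes $h,i,j,k$. Read positions modulo $n$, and take four paths that agree outside the positions shown:

| Sign | $t-2$ | $t-1$ | $t$ | $t+1$ |
|:-:|:-:|:-:|:-:|:-:|
| $+$ | $h$ | $i$ | $j$ | $k$ |
| $-$ | $i$ | $h$ | $j$ | $k$ |
| $-$ | $h$ | $i$ | $k$ | $j$ |
| $+$ | $i$ | $h$ | $k$ | $j$ |

The signed sum of their incidence vectors belongs to $L$. The paths differ by two independent exchanges, one in positions $\{t-2,t-1\}$ and one in positions $\{t,t+1\}$. Any coordinate that is unaffected by one of these exchanges cancels in the sum.

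A coordinate of $y$ depends on a single position, so it cancels. A coordinate of $w^s$ depends only on positions $s-1$ and $s$. Since $n\ge5$, the only two consecutive positions that meet both exchanges are $t-1$ and $t$. Hence every block except $w^t$ cancels, and the table shows that this block equals
$$E_{ij}-E_{hj}-E_{ik}+E_{hk}.$$

The kernel thus contains every rectangle in every block. By the claim, it equals $\{0\}\times Z^{n-1}$, and
$$q=(n-1)^2+(n-1)(n^2-3n+1)=n(n-1)(n-2).$$

**The case $n\le4$.** For $n=2$ or $3$, the first two customers determine the path. The $n!$ rows are therefore linearly independent, which gives $q=1$ and $q=5$.

For $n=4$, each column $w^t_{ij}$ has entry 1 on exactly two paths. These differ by exchanging positions $\{3,4\}$, $\{1,4\}$ or $\{1,2\}$, for $t=2,3,4$ respectively. Coefficients $(\lambda_\pi)$ thus form a linear dependency among the rows exactly when they change sign under each of these transpositions. The three transpositions generate the symmetric group on the four positions, so the dependencies are the multiples of $(\operatorname{sgn}\pi)$. The rank is $24-1=23$, and $q=22$. □
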